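\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{them}{Theorem}[section]
\newtheorem{kor}[them]{Corollary}
\newtheorem{lem}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\newtheorem{defi}[them]{Definition}
\newtheorem{ass}[them]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}

\title{Dimension-Free Rates for Signature-Based Bilinear Approximations of Lipschitz and Semilinear Parabolic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redmann and Werner showed that linear maps of the signature approximate the output of a locally Lipschitz control-affine system with one-sided linear growth, uniformly in time and on compact sets of $L^2$ controls. Their theorem does not bound the required truncation level $N$. Under the same hypotheses, we prove that the error is at most $K/N$ on every ball of $L^2$, and that this order is optimal. The constant does not depend on the state dimension. It is determined by the number of inputs, the horizon, the radius of the ball, and Euclidean bounds and Lipschitz constants of the coefficients on a convex set containing the trajectories. We then add a symmetric negative semidefinite linear drift $\cA$ of arbitrary norm, as it arises from parabolic equations. Given a bound on $\cA x_0$ at the initial state $x_0$, the worst-case error on balls of $L^q$, $1<q\le2$, is $N^{-(2-2/q)}$ up to a power of $\log N$, uniformly in $\cA$ and in the dimension. No uniform rate exists for $q=1$ or for skew-symmetric drifts of arbitrary norm.
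\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, signatures, bilinear approximations, Jackson theorems, stiff systems

\noindent\textbf{MSC classification:} 41A25, 60L10, 93A15, 93C10

\section{Introduction}

The truncated signature of a control solves a bilinear system whose matrices depend only on the number of inputs and on the truncation level. This makes it an attractive surrogate for large-scale nonlinear dynamics. However, the state dimension could still enter through the level that is needed for a given accuracy. So could the stiffness, which grows whenever the mesh of a discretized partial differential equation is refined. We identify two classes of systems for which this does not happen, and determine the worst-case exponent of convergence for both.

\subsection{Earlier results and comparison to the present bounds}

The approximation of nonlinear input-output maps by bilinear systems goes back to Fliess \cite{Fliess}, Krener \cite{Krener} and Sussmann \cite{Sussmann}. Universality of signatures is known uniformly in time \cite{CPS} and on weighted, non-compact path spaces \cite{CST}, and it has been used for data-driven control \cite{SZ}. The work closest to ours is that of Redmann and Werner \cite{RW}. Their main result \cite[Theorem 3.10, Corollaries 3.11 and 3.12]{RW} provides a time-independent linear map of the signature that approximates the output on a compact subset of $L^2$, without any smoothness of the vector fields. These signature theorems rest on Stone--Weierstrass arguments and give no rate. We replace the compact set by a ball and obtain the optimal rate with a dimension-free constant.
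\smallskip

Several quantitative results have appeared since. Horvath et al.\ \cite{Horvath} obtain minimax mean-square rates for time and Stratonovich integrals of smooth functions of an It\^o diffusion, using the signature of that diffusion. Abi Jaber et al.\ \cite{AbiJaber} bound the truncation error of a given Brownian signature expansion under a growth condition on its coefficients. Ferrucci, Perr\'ee and Lyons \cite{FPL} treat linear equations with matrices of bounded norm. In our setting the vector fields are nonlinear and only Lipschitz, so there is no expansion to truncate, and the error is a supremum over all controls in a ball. Error bounds are also available for bilinear Koopman models, see, e.g., \cite{Koopman}. Those models are built on the state space of the given system and are not universal.
\smallskip

Our proofs construct a randomized estimator of the state and show that the expected output is almost a linear map of the signature. Turning an algorithm into a polynomial is familiar from query complexity \cite{Beals}. We also borrow Jackson's kernels \cite{DL}, block and dyadic schemes for noisy partial sums \cite{CSS,DNPR}, multilevel Monte Carlo sums \cite{Giles,Heinrich} with their randomized and nonlinear versions \cite{RG,EHJK}, and a change of variables in the spirit of Doss and Sussmann \cite{Doss,Sussmann78}.

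\subsection{Framework and results in a nutshell}

Consider, for $t\in[0,T]$,
\begin{equation}\label{sys}
\dot x(t)=\cA x(t)+f_0(x(t))+f(x(t))u(t),\quad x(0)=x_0,\qquad y(t)=c(x(t)),
\end{equation}
with $x(t)\in\R^d$, $u(t)\in\R^m$ and $y(t)\in\R^p$. The system in \cite{RW} is the case $\cA=0$. We display a linear part because its norm will not enter the estimates. Vectors carry the Euclidean norm and matrices the operator norm. For a fixed $R>0$, let $\mathcal B_q=\{u:\|u\|_{L^q([0,T])}\le R\}$.

\begin{ass}\label{ass}
The matrix $\cA$ is symmetric and negative semidefinite. There are a closed convex set $\mathcal D\subset\R^d$ and $L>0$ with the following properties. For each $u\in\mathcal B_q$, system \eqref{sys} has a solution on $[0,T]$ with values in $\mathcal D$. With $F(x):=(\cA x_0+f_0(x),f(x))\in\R^{d\times(m+1)}$, all $x,\bar x\in\mathcal D$ satisfy
\[
\|F(x)\|\le L,\qquad \|F(x)-F(\bar x)\|\le L\|x-\bar x\|,\qquad \|c(x)-c(\bar x)\|\le L\|x-\bar x\|.
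\]
\end{ass}

Let $S^N_{0,t}(\hat U)$ be the signature of $\hat U(t)=(t,\int_0^tu(s)\dd s)$ truncated at level $N$. It has $n_N=((m+1)^{N+1}-1)/m$ entries and solves a bilinear system $\dot S=A_0S+\sum_iA_iSu_i$ with universal matrices \cite[Proposition 2.6]{RW}. We study
\[
\cE_{N,q}:=\inf_{C\in\R^{p\times n_N}}\ \sup_{t\in[0,T]}\ \sup_{u\in\mathcal B_q}\big\|y(t;u)-CS^N_{0,t}(\hat U)\big\|.
\]
Throughout, $K,K_0,K_1,\dots$ denote constants that depend only on $m,T,R,L,q$, and $K$ may change from line to line. In particular, they do not depend on $d$, $p$ or $\|\cA\|$. Under Assumption \ref{ass}, Theorems \ref{thm1} and \ref{thm2} give
\begin{align*}
\cE_{N,2}&\le K/N &&\text{if $\cA=0$ and $q=2$},\\
\cE_{N,q}&\le K(\log N)^{5}\,N^{-(2-2/q)} &&\text{if $1<q\le2$ and $N\ge2$}.
\end{align*}
Theorem \ref{thm3} shows that the first bound is optimal and that the second is optimal up to the logarithm. We do not know the best power of that logarithm. The results concern the best matrix $C$ and make no claim about a particular regression procedure.

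\section{Foundations, signatures and noisy observations}\label{sec2}

For an absolutely continuous path $X$ and a word $w=i_1\dots i_k$ in its coordinate indices, write $|w|=k$ and
\[
X^w_{s,t}=\int_{s<r_1<\dots<r_k<t}\mathrm dX_{i_1}(r_1)\cdots\mathrm dX_{i_k}(r_k),\qquad X^\emptyset_{s,t}=1.
\]
The vector $S^N_{s,t}(X)$ lists these numbers for $|w|\le N$. We use two classical facts. Chen's identity \cite{Chen} states that $X^w_{s,t}=\sum_{w=w'w''}X^{w'}_{s,r}X^{w''}_{r,t}$ for $s\le r\le t$. The shuffle identity \cite{Ree} expresses $X^w_{s,t}X^{w'}_{s,t}$ as a universal linear combination of iterated integrals of order $|w|+|w'|$.

Let $\cS_N$ be the space of functions $(t,u)\mapsto\langle l,S^N_{0,t}(\hat U)\rangle$, $l\in\R^{n_N}$. Then $\cS_N\cS_{N'}\subset\cS_{N+N'}$. Since $\cS_N$ is finite-dimensional, a pointwise convergent integral of a family of elements of $\cS_N$ belongs to $\cS_N$. An $\R^p$-valued function with components in $\cS_N$ has the form $CS^N_{0,t}(\hat U)$.

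In the proofs of the upper bounds we normalize the problem. Rescaling time changes only $R$ and $L$ in Assumption \ref{ass}, so let $T=1$. Translating the state and the output, we obtain $\dot x=\cA x+F(x)(1,u^\top)^\top$, $x(0)=0$, and $c(0)=0$. We compose $F$ and $c$ with the nearest-point projection onto $\mathcal D$, which is $1$-Lipschitz. The inequalities in Assumption \ref{ass} then hold on $\R^d$. Set $\rho=1+R$ and
\[
\mathcal V=\{v\in L^q([0,1];\R^{m+1}):\|v\|_{L^q}\le\rho\}.
\]
For $v\in\mathcal V$, let $\Gamma(v)=x(1)$, where
\begin{equation}\label{aux}
\dot x=\cA x+F(x)v,\qquad x(0)=0.
\end{equation}
We have $\|\Gamma(v)\|\le L\rho$. Projecting the values of $c$ onto a ball, we may therefore assume $\|c\|\le L^2\rho$ everywhere.

With a pair $(t,u)$ we associate the delayed control
\begin{equation}\label{delay}
v(s)=0\quad(s<1-t),\qquad v(s)=\big(1,u(s-1+t)^\top\big)^\top\quad(1-t\le s\le1).
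\end{equation}
Then $v\in\mathcal V$ and $y(t;u)=c(\Gamma(v))$.

A \emph{random partition of $[1-a,1]$ into $n$ cells} is given by $1-a=s_0<s_1<\dots<s_n=1$, where $s_1,\dots,s_{n-1}$ are independent uniform points arranged in increasing order. We write $\Delta_j=\int_{s_{j-1}}^{s_j}v(s)\dd s$.

\begin{lem}[Random partitions]\label{part}
Let $v$ be given by \eqref{delay}, and let $P$ be a polynomial of degree at most $D$ in the variables $(s_j-s_{j-1},\Delta_j)_{j\le n}$. Regard $\E P$ as a function of $(t,u)$.
\begin{itemize}
\item[(a)] If $a=1$, then $\E P\in\cS_{D+n}$.
\item[(b)] If $a$ is first drawn from a polynomial density $\chi$ on $[0,1]$ that is divisible by $a^{n-1}$, then $\E P\in\cS_{D+\deg\chi+1}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $X(s)=(s,\int_0^sv)$ and denote the index of its first coordinate by $*$. Apply Chen's identity to $X^w_{0,1}$ at the time $1-t$. Each factor $X^{w'}_{0,1-t}$ is either $0$ or $(1-t)^{|w'|}/|w'|!$, and hence lies in $\cS_{|w'|}$. Each factor $X^{w''}_{1-t,1}$ is an iterated integral of $\hat U$ over $[0,t]$ of order $|w''|$. Thus $X^w_{0,1}\in\cS_{|w|}$.

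By the shuffle identity, $P$ is a linear combination of products $\prod_jX^{w_j}_{s_{j-1},s_j}$ with $\sum_j|w_j|\le D$. For $a=1$, Fubini's theorem gives
\[
\int_{0<s_1<\dots<s_{n-1}<1}\ \prod_{j=1}^nX^{w_j}_{s_{j-1},s_j}\dd s_1\cdots\mathrm ds_{n-1}=X^{w_1*w_2*\cdots*w_n}_{0,1},
\]
where the word on the right is a concatenation. This proves (a). In (b), the vector $(s_0,\dots,s_{n-1})$ has the density $(n-1)!\,\chi(1-s_0)/(1-s_0)^{n-1}$ on the simplex. This is a polynomial of degree $\deg\chi-n+1$ in $s_0=X^*_{0,s_0}$. The same identity with the additional cell $[0,s_0]$ proves (b).
\end{proof}

The polynomials to which we apply Lemma \ref{part} come from band-limited noise. For an integer $k\ge3$, let $\varphi_k$ be the probability density on $\R$ proportional to $(\sin x/x)^{2k}$. It is centered and has a finite fourth moment. Since $\sin x/x\ge5/6$ on $[-1,1]$,
\begin{equation}\label{tail}
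\int_{|x|>3}\varphi_k(x)\dd x\le\frac{3^{1-2k}/(2k-1)}{(5/6)^{2k}}\le4^{-k}.
\end{equation}

\begin{defi}[Design and load]
A design of order $k$ is a finite family of sets $I_i\subset\{1,\dots,n\}$ and noise levels $\sigma_i>0$. Its observations of a tuple of vectors $z=(z_1,\dots,z_n)$ are
\[
o_i=\sum_{j\in I_i}z_j+\sigma_i\xi_i,
\]
where all entries of all $\xi_i$ are independent with density $\varphi_k$. The load of the design is $\Lambda=2k\max_j\sum_{i:\,j\in I_i}\sigma_i^{-1}$.
\end{defi}

\begin{lem}\label{taylor}
Let $\psi(o|z)$ be the density of $o=(o_i)$, and let $\psi_D(o|z)$ be its Taylor polynomial of degree $D-1$ in $z$ at the origin. If $|z|_1$ is the sum of the absolute values of all entries of $z$, then
\[
\int|\psi(o|z)-\psi_D(o|z)|\dd o\le\Big(\frac{e\Lambda|z|_1}{D}\Big)^D\qquad\text{for all real $z$}.
\]
\end{lem}

\begin{proof}
The function $(\sin x/x)^k$ is the Fourier transform of an $L^2$ function supported in $[-k,k]$. Plancherel's theorem gives $\int_\R|\varphi_k(x+\mathrm is)|\dd x\le e^{2k|s|}$ for $s\in\R$. Multiplying over all scalar observations, we find
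\[
\int|\psi(o|\tau z)|\dd o\le\exp\big(\Lambda|z|_1|\operatorname{Im}\tau|\big),\qquad\tau\in\mathbb C.
\]
For $z\ne0$, Cauchy's formula on the circle of radius $D/(\Lambda|z|_1)$ around a real $\tau$ yields $\int|\partial_\tau^D\psi(o|\tau z)|\dd o\le D!\,(e\Lambda|z|_1/D)^D$. Now apply Taylor's formula with integral remainder on $[0,1]$.
\end{proof}

For bounded $|z|_1$, the required degree is therefore proportional to the load. Note that the loads of observations on disjoint sets do not add up.

\section{Signature approximations of Lipschitz systems}\label{sec3}

In this section $\cA=0$ and $q=2$.

\subsection{Estimating the state from noisy increments}

For $\Delta=(\Delta_1,\dots,\Delta_M)\in(\R^{m+1})^M$, consider the Euler scheme
\begin{equation}\label{euler}
x_j=x_{j-1}+F(x_{j-1})\Delta_j,\qquad x_0=0.
\end{equation}

\begin{lem}\label{eulerlem}
Let $v\in\mathcal V$, and let $\Delta$ come from a random partition of $[0,1]$ into $M$ cells. Then $\sum_j\|\Delta_j\|\le\rho$ and
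\[
\E\|\Gamma(v)-x_M\|+\E\sum_j\|\Delta_j\|^2\le K/M.
\]
\end{lem}

\begin{proof}
See Appendix \ref{app1}.
\end{proof}

Observing every $\Delta_j$ with noise level $1/M$ has a load of order $M$, but the errors accumulate to $M^{-1/2}$. The next proposition reaches the accuracy $1/M$ with a load of the same order. It corrects the partial sums precisely at a few random indices and less precisely at many.

\begin{prop}\label{est}
Let $M=16^J$ with an integer $J\ge1$. There are a random design of order $3$ with finitely many realizations, each of load at most $42M$, and a measurable function $\hat x$ of the realization and its observations, both chosen independently of $\Delta$, such that
\[
\E\|\hat x-x_M\|\le K\Big(\frac1M+\sum_j\|\Delta_j\|^2\Big)
\]
for every deterministic $\Delta$ with $\sum_j\|\Delta_j\|\le\rho$.
\end{prop}

\begin{proof}
Write $\delta=1/M$, $b_j=\|\Delta_j\|+\delta$, $\varepsilon=\delta+\sum_j\|\Delta_j\|^2$ and $\|Z\|_\PP=(\E\|Z\|^2)^{1/2}$. Then $\sum_jb_j\le\rho+1$ and $\sum_jb_j^2\le2\varepsilon$. We use the discrete Gronwall lemma in the following form: if nonnegative numbers satisfy $h_i\le B+K\sum_{j=1}^ib_jh_{j-1}$ for $0\le i\le M$, then $h_i\le Be^{K(\rho+1)}$.

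\medskip\noindent\textbf{Step 1: The design.}
Let $V_0,\dots,V_M$ be independent and uniform on $[0,1]$. For $l=0,\dots,J$, set
\[
\lambda_l=16^{l-J},\qquad\sigma_l=(3/2)^l\delta,\qquad\theta_j^l=\mathbf 1\{V_j\le\lambda_l\}.
\]
We call $j$ an $l$-mark if $\theta^l_j=1$. For $l<J$, every $l$-mark is an $(l+1)$-mark, and every index is a $J$-mark. At level $l$, split $\{1,\dots,M\}$ into $4^l$ consecutive blocks of equal length. We observe:
\begin{itemize}
\item[(i)] $\hat\Delta_j=\Delta_j+\delta\xi_j$ for every $j\ge1$;
\item[(ii)] for every $l$ and $b$, the sum over the $b$th block of level $l$, with noise $\sigma_l\zeta^l_b$;
\item[(iii)] for every $l$ and every $l$-mark $j\ge1$, the sum over the indices up to $j$ that follow the previous $l$-mark in the same block, with noise $\sigma_l\xi^l_j$. If there is no such mark, the sum starts at the beginning of the block.
\end{itemize}
All noise vectors are independent of each other and of the $V_j$. We define $\xi_j^l$ also for unmarked $j$. For fixed $l$, the sets in (ii) are disjoint, and so are those in (iii). Hence the load is at most $6\big(M+2M\sum_l(2/3)^l\big)\le42M$.

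Let $r_j=\sum_{i\le j}(\Delta_i-\hat\Delta_i)=-\delta\sum_{i\le j}\xi_i$. For $j$ in the $b$th block of level $l$, define
\[
r^l_j=r_j+e^l_j,\qquad e^l_j=\sigma_l\Big(\sum_{b'<b}\zeta^l_{b'}+\sum_{i<j,\ i\text{ in block }b}\theta^l_i\xi^l_i+\xi^l_j\Big),
\]
and put $r_0^l=e_0^l=0$. If $j$ is an $l$-mark, then $r^l_j$ can be computed from the observations. Indeed, add the observations (ii) of the earlier blocks and the observations (iii) of the current block up to $j$, and subtract $\sum_{i\le j}\hat\Delta_i$. Whether or not $j$ is marked, $e^l_j$ depends only on the noise and on the $V_i$ with $i<j$. A block contains $4^l$ marks of level $l$ on average, so
\begin{equation}\label{ebound}
\|e^l_j\|_\PP\le K2^l\sigma_l=K3^l\delta.
\end{equation}

\medskip\noindent\textbf{Step 2: A change of variables.}
Define the observable sequence $\bar x_j=\bar x_{j-1}+F(\bar x_{j-1})\hat\Delta_j$, $\bar x_0=0$. Then
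\[
\bar x_i-x_i=\sum_{j\le i}\big(F(\bar x_{j-1})-F(x_{j-1})\big)\Delta_j+\delta\sum_{j\le i}F(\bar x_{j-1})\xi_j.
\]
The terms of the last sum are martingale differences and hence orthogonal. Gronwall's lemma gives
\begin{equation}\label{pilot}
\|\bar x_i-x_i\|_\PP\le K\sqrt\delta.
\end{equation}
Set $w_j=x_j-F(\bar x_j)r_j$ and introduce the observable functions
\[
g_j(w,r)=F\big(w+F(\bar x_{j-1})r\big)\hat\Delta_j-\big(F(\bar x_j)-F(\bar x_{j-1})\big)r.
\]
Since $\|F(\bar x_j)-F(\bar x_{j-1})\|\le L^2\|\hat\Delta_j\|$, we have
\begin{equation}\label{glip}
\|g_j(w,r)-g_j(w',r')\|\le K\|\hat\Delta_j\|\big(\|w-w'\|+\|r-r'\|\big).
\end{equation}
Using \eqref{euler}, $\Delta_j=\hat\Delta_j-\delta\xi_j$ and $r_j=r_{j-1}-\delta\xi_j$, we obtain
\begin{equation}\label{wrec}
w_j=w_{j-1}+g_j(w_{j-1},r_{j-1})+\gamma_j,\qquad\gamma_j=\delta\big(F(\bar x_j)-F(x_{j-1})\big)\xi_j.
\end{equation}
We split $\gamma_j$ into $\delta(F(\bar x_{j-1})-F(x_{j-1}))\xi_j$ and $\delta(F(\bar x_j)-F(\bar x_{j-1}))\xi_j$. The first parts are martingale differences of $\|\cdot\|_\PP$-norm at most $K\delta^{3/2}$ by \eqref{pilot}. The second parts have norm at most $K\delta b_j$, because $\xi_j$ has a finite fourth moment. Consequently,
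\begin{equation}\label{defect}
\Big\|\sum_{j\le i}\gamma_j\Big\|_\PP\le K\delta\qquad(i\le M).
\end{equation}

\medskip\noindent\textbf{Step 3: The multilevel recursion.}
Let $\hat w_0=0$ and
\begin{equation}\label{ml}
\hat w_j=\hat w_{j-1}+g_j^J+\sum_{l=0}^{J-1}\frac{\theta^l_{j-1}}{\lambda_l}\big(g^l_j-g^{l+1}_j\big),\qquad g^l_j:=g_j(\hat w_{j-1},r^l_{j-1}).
\end{equation}
The marks are nested, so every term with a nonzero coefficient is observable. By telescoping,
\begin{equation}\label{ml2}
\hat w_j=\hat w_{j-1}+g^0_j+\mu_j,\qquad\mu_j=\sum_{l=0}^{J-1}\Big(\frac{\theta^l_{j-1}}{\lambda_l}-1\Big)\big(g^l_j-g^{l+1}_j\big).
\end{equation}
The $g^l_j$ are functions of the noise and of $V_0,\dots,V_{j-2}$. Hence the $\mu_j$ are martingale differences for the filtration whose $j$th $\sigma$-algebra is generated by all the noise and $V_0,\dots,V_{j-1}$.

Moreover, $\hat\Delta_j$ is independent of $(\hat w_{j-1},w_{j-1},(e^l_{j-1})_l)$, which does not involve $\xi_j$, and $\|\hat\Delta_j\|_\PP\le Kb_j$. From \eqref{ebound} and \eqref{glip} we get
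\[
\|\mu_j\|_\PP\le\sum_{l<J}\lambda_l^{-1/2}\|g^l_j-g^{l+1}_j\|_\PP\le Kb_j\delta\sum_{l<J}4^{J-l}3^l\le Kb_j\sqrt\delta.
\]
By orthogonality, $\|\sum_{j\le i}\mu_j\|_\PP\le K\sqrt{\delta\varepsilon}\le K\varepsilon$. The same independence gives
\[
\|g^0_j-g_j(w_{j-1},r_{j-1})\|_\PP\le Kb_j\big(\|\hat w_{j-1}-w_{j-1}\|_\PP+\delta\big).
\]
We subtract \eqref{wrec} from \eqref{ml2}, sum over $j$ and use \eqref{defect}. This yields
\[
\|\hat w_i-w_i\|_\PP\le K\varepsilon+K\sum_{j\le i}b_j\|\hat w_{j-1}-w_{j-1}\|_\PP,
\]
and so $\|\hat w_M-w_M\|_\PP\le K\varepsilon$. Finally, level $0$ has a single block, so $r_M+\delta\zeta^0_1$ is observable. The estimator $\hat x=\hat w_M+F(\bar x_M)(r_M+\delta\zeta^0_1)$ satisfies $\hat x-x_M=\hat w_M-w_M+\delta F(\bar x_M)\zeta^0_1$, which proves the claim.
\end{proof}

\subsection{Universal approximation at the rate $1/N$}

\begin{them}[Lipschitz systems]\label{thm1}
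Let Assumption \ref{ass} hold with $\cA=0$ and $q=2$. For every $N\ge1$ there is a matrix $C\in\R^{p\times n_N}$ with
\[
\sup_{t\in[0,T]}\ \sup_{\|u\|_{L^2}\le R}\big\|y(t;u)-CS^N_{0,t}(\hat U)\big\|\le\frac KN,
\]
where $K$ depends only on $m,T,R,L$.
\end{them}

\begin{proof}
Let $M=16^J$ and $D=\lceil84e\sqrt{m+1}\,\rho M\rceil$. For each realization of the design in Proposition \ref{est}, the integral $\int c(\hat x(o))\psi_D(o|\Delta)\dd o$ is an $\R^p$-valued polynomial in $\Delta$ of degree less than $D$. Let $P(\Delta)$ be its expectation over the design.

If $\sum_j\|\Delta_j\|\le\rho$, then $|\Delta|_1\le\sqrt{m+1}\,\rho$, and Lemma \ref{taylor} gives $\|P(\Delta)-\E c(\hat x)\|\le L^2\rho\,2^{-D}$. By Proposition \ref{est},
\[
\|P(\Delta)-c(x_M)\|\le K\Big(\frac1M+\sum_j\|\Delta_j\|^2\Big).
\]
Now let $\Delta$ come from the control \eqref{delay} and a random partition of $[0,1]$ into $M$ cells. Lemma \ref{eulerlem} shows that $\|\E P(\Delta)-y(t;u)\|\le K/M$ for all $t$ and all $u\in\mathcal B_2$. By Lemma \ref{part}(a), the components of $\E P(\Delta)$ belong to $\cS_{D+M}$, and $D+M\le K_0M$.

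If $N\ge16K_0$, choose the largest $J$ with $K_0M\le N$. Then $M>N/(16K_0)$ and the claim follows. For smaller $N$, a constant approximation suffices after enlarging $K$.
\end{proof}

Compact sets are bounded, so the next statement contains \cite[Theorem 3.10, Corollaries 3.11 and 3.12]{RW}.

\begin{kor}\label{cor}
Let $\cA=0$, let $f_0,f,c$ be locally Lipschitz, and suppose that
\[
2\langle x,f_0(x)\rangle+\|f(x)\|_F^2\le\mathcal C(1+\|x\|^2),\qquad x\in\R^d,
\]
where $\mathcal C\ge0$ and $\|\cdot\|_F$ is the Frobenius norm. Then the conclusion of Theorem \ref{thm1} holds for every $R>0$. One can take for $L$ any constant for which the three inequalities of Assumption \ref{ass} hold on the ball $\mathcal D=\{x:\|x\|^2\le(1+\|x_0\|^2)e^{\mathcal CT+R^2}\}$.
\end{kor}

\begin{proof}
As in \cite[Appendix A.1]{RW}, we use $2\langle x,f(x)u\rangle\le\|f(x)\|_F^2+\|x\|^2\|u\|^2$. It gives $\frac{\mathrm d}{\mathrm dt}\|x\|^2\le(\mathcal C+\|u\|^2)(1+\|x\|^2)$. For $u\in\mathcal B_2$, the solution therefore exists on $[0,T]$ and stays in the compact convex set $\mathcal D$.
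\end{proof}

In particular, under the hypotheses of Theorem \ref{thm1}, one bilinear system of order at most $(m+1)^{K/\epsilon+2}$ reaches the accuracy $\epsilon$ for all systems with a given $L$, in all state dimensions. Only its output matrix depends on the system.

\section{Signature approximations of stiff systems}\label{sec4}

Absorbing $\cA$ into $f_0$ would make $L$ grow with $\|\cA\|$. In this section we avoid that loss. Let $1<q\le2$, let $q'$ be the conjugate exponent, and set $\beta=2/q'=2-2/q\in(0,1]$.

\subsection{Stability and shrinking windows}

For $v\in\mathcal V$, define the backward integral $Y_v(r)=\int_{1-r}^1v(s)\dd s$, $r\in[0,1]$.

\begin{lem}\label{stab}
Let $v,\bar v\in\mathcal V$ and $W=Y_v-Y_{\bar v}$. Then
\[
\|\Gamma(v)-\Gamma(\bar v)\|\le K\Big(\|W(1)\|+\|W\|_{L^{q'}}+\int_0^1\frac{\|W(r)\|}{r}\dd r\Big).
\]
\end{lem}

\begin{proof}
See Appendix \ref{app2}.
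\end{proof}

The weight $1/r$ expresses that a stiff system reacts strongly to the most recent input. We therefore sample windows of length about $\nu^{-2}$ for various $\nu$. These windows lie at an endpoint, so a degree proportional to $\nu$ suffices to localize them.

\begin{lem}\label{window}
Let $b=324$. For all integers $\nu,D\ge1$, there is a polynomial probability density $\chi$ on $[0,1]$, divisible by $a^D$ and of degree at most $4D\nu$, such that $\alpha=\nu^2a$ with $a\sim\chi$ satisfies
\[
\E\alpha^D\le b^D,\qquad\PP\big(\alpha\notin[1/b,2b]\big)\le2^{1-D}.
\]
\end{lem}

\begin{proof}
Let $T_\nu$ be the Chebyshev polynomial and $\kappa(a)=(1-T_\nu(1-2a))/(2\nu^2a)$. This is a polynomial of degree $\nu-1$. For $\vartheta\in(0,\pi/2]$, it gives the Fej\'er kernel
\[
\kappa(\sin^2\vartheta)=\Big(\frac{\sin\nu\vartheta}{\nu\sin\vartheta}\Big)^2.
\]
Hence $0\le\kappa\le\min(1,1/\alpha)$ on $[0,1]$. If $\alpha\le1$, then $\nu\vartheta\le\pi/2$ and $\kappa\ge4/\pi^2\ge1/3$. Take $\chi$ proportional to $a^D\kappa(a)^{4D}$. We have
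\[
\int_0^{\nu^2}\alpha^D\kappa^{4D}\dd\alpha\ge\frac{81^{-D}}{D+1}\ge162^{-D},\qquad\int_0^{\nu^2}\alpha^{2D}\kappa^{4D}\dd\alpha\le2.
\]
Thus $\E\alpha^D\le b^D$ and $\PP(\alpha<1/b)\le162^Db^{-D}=2^{-D}$. The moment bound also gives $\PP(\alpha>2b)\le2^{-D}$.
\end{proof}

\subsection{Universal approximation uniformly in the stiffness}

\begin{them}[Stiff systems]\label{thm2}
Let Assumption \ref{ass} hold with $1<q\le2$, and let $\beta=2-2/q$. For every $N\ge2$ there is a matrix $C\in\R^{p\times n_N}$ with
\[
\sup_{t\in[0,T]}\ \sup_{\|u\|_{L^q}\le R}\big\|y(t;u)-CS^N_{0,t}(\hat U)\big\|\le K\,\frac{(\log N)^{2+3\beta}}{N^\beta},
\]
where $K$ depends only on $m,T,R,L,q$.
\end{them}

\begin{proof}
Let $M=2^J$ with $J\ge3$, and let $v$ be given by \eqref{delay}. For each scale $\nu\in\{1,2,4,\dots,M\}$, set $n=M/\nu$ and $D=\lceil K_1J^2n\rceil$, where $K_1\ge1$ is chosen below. Note that $D\ge n$ and $2^{-D}\le M^{-2}$. The rescaled path
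\[
Y^\nu_v(\tau)=\nu^\beta Y_v(\tau/\nu^2),\qquad\tau\in[0,\nu^2],
\]
satisfies $\|\dot Y^\nu_v\|_{L^q}=\|v\|_{L^q}\le\rho$.

\medskip\noindent\textbf{Step 1: The observations.}
The scales are sampled independently. Let $a=1$ if $\nu=1$, and otherwise draw $a$ according to Lemma \ref{window}. Take a random partition of $[1-a,1]$ into $n$ cells and put $\tau_j=\nu^2(1-s_{n-j})$, so that $0=\tau_0<\dots<\tau_n=\alpha=\nu^2a$. The vectors
\[
z_j=\big(\tau_j-\tau_{j-1},\,Y^\nu_v(\tau_j)-Y^\nu_v(\tau_{j-1})\big)
\]
are linear in the variables of Lemma \ref{part}. H\"older's inequality gives $|z|_1\le K\max(1,\alpha)$.

We observe the sums of the $z_j$ over all $2n-1$ dyadic intervals of $\{1,\dots,n\}$, with order $k=J$ and noise level $1/n$. The load is at most $2J(J+1)n$. Denote these observations by $o_\nu$. Their density is $\psi^\nu(o_\nu)=\E\psi(o_\nu|z)$, and we set $\tilde\psi^\nu(o_\nu)=\E\psi_D(o_\nu|z)$. By Lemmas \ref{taylor} and \ref{window},
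\[
\|\psi^\nu-\tilde\psi^\nu\|_{L^1}\le(KJ^2n/D)^D\le2^{-D}\le M^{-2}
\]
for a sufficiently large $K_1$. Therefore,
\begin{equation}\label{prod}
\Big\|\prod_\nu\psi^\nu-\prod_\nu\tilde\psi^\nu\Big\|_{L^1}\le(1+M^{-2})^{J+1}-1\le K/M.
\end{equation}
For fixed $o_\nu$, Lemma \ref{part} shows that $\tilde\psi^\nu(o_\nu)\in\cS_{6D\nu}$ as a function of $(t,u)$. Since $D\nu\le KJ^2M$, the product $\prod_\nu\tilde\psi^\nu(o_\nu)$ belongs to $\cS_N$ whenever $N\ge K_2J^3M$, for some $K_2\ge1$.

\medskip\noindent\textbf{Step 2: Compatible controls.}
Each set $\{1,\dots,j\}$ is a disjoint union of at most $J+1$ dyadic intervals. Fix such a decomposition, and let $Z_j(o_\nu)$ be the sum of the corresponding observations. Set $\eta_\nu=(12b+6\sqrt{m+2})J/n$.

We call $o=(o_\nu)_\nu$ \emph{compatible} with $\bar v\in\mathcal V$ if, for each $\nu$, there are points $0=\bar\tau_0\le\dots\le\bar\tau_n\le\nu^2$ such that $\bar\tau_n\ge1/b$, $\bar\tau_n=1$ in the case $\nu=1$, and
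\[
\bar\tau_j-\bar\tau_{j-1}\le\eta_\nu,\qquad\big\|\big(\bar\tau_j,Y^\nu_{\bar v}(\bar\tau_j)\big)-Z_j(o_\nu)\big\|<\eta_\nu\qquad(1\le j\le n).
\]
The observations are compatible with the true control $v$, with $\bar\tau_j=\tau_j$, unless one of the following events occurs at some scale.
\begin{itemize}
\item $\alpha\notin[1/b,2b]$. This has probability at most $2M^{-2}$.
\item A gap $\tau_j-\tau_{j-1}$ exceeds $6J\alpha/n$. This is impossible if $n\le6J$. Otherwise it has probability at most $n(1-6J/n)^{n-1}\le ne^{-3J}\le M^{-2}$.
\item An entry of some $\xi_i$ exceeds $3$ in modulus. By \eqref{tail}, this has probability at most $2n(m+2)M^{-2}$.
\end{itemize}
Summing over the scales, we find that $o$ is compatible with $v$ with probability at least $1-K/M$.

\medskip\noindent\textbf{Step 3: Compatible controls give close states.}
Suppose that $o$ is compatible with two controls $v,\bar v\in\mathcal V$, with points $\tau_j$ and $\bar\tau_j$. We claim that
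\begin{equation}\label{close}
\|\Gamma(v)-\Gamma(\bar v)\|\le KJ^2M^{-\beta}.
\end{equation}
Let $W^\nu=Y^\nu_v-Y^\nu_{\bar v}$ and $W=W^1$. Let $h=\|\dot Y^\nu_v\|+\|\dot Y^\nu_{\bar v}\|$, extended by zero to $\R$. Each $\tau\in[0,\tau_n]$ is within $\eta_\nu$ of some $\tau_j$, and hence within $3\eta_\nu$ of $\bar\tau_j$. Since $\|Y_v^\nu(\tau_j)-Y_{\bar v}^\nu(\bar\tau_j)\|\le2\eta_\nu$, we obtain
\[
\|W^\nu(\tau)\|\le2\eta_\nu+\int_{\tau-3\eta_\nu}^{\tau+3\eta_\nu}h(s)\dd s.
\]
By Young's convolution inequality, the last term has $L^q$ norm at most $12\rho\eta_\nu$ and $L^{q'}$ norm at most $2\rho(6\eta_\nu)^\beta$.

For $\nu=1$, we have $\tau_n=\bar\tau_n=1$, so $\|W(1)\|\le2\eta_1$ and
\[
\|W(1)\|+\|W\|_{L^{q'}}+\int_{1/b}^1\frac{\|W(r)\|}{r}\dd r\le K(\eta_1+\eta_1^\beta)\le KJM^{-\beta}.
\]
For each of the $J+1$ scales, the $L^q$ bound gives
\[
\int_{1/(4b\nu^2)}^{1/(b\nu^2)}\frac{\|W(r)\|}{r}\dd r=\nu^{-\beta}\int_{1/(4b)}^{1/b}\frac{\|W^\nu(\tau)\|}{\tau}\dd\tau\le\frac{KJ\nu^{1-\beta}}{M}\le KJM^{-\beta}.
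\]
These intervals cover $[1/(4bM^2),1/b]$. Finally, $\|W(r)\|\le2\rho r^{\beta/2}$, so the integral of $\|W(r)\|/r$ over $[0,M^{-2}]$ is at most $KM^{-\beta}$. Lemma \ref{stab} now yields \eqref{close}.

\medskip\noindent\textbf{Step 4: The output matrix.}
Fix a dense sequence $(v_i)$ in $\mathcal V$. Let $\Psi(o)=c(\Gamma(v_i))$ for the first $i$ such that $o$ is compatible with $v_i$, and let $\Psi(o)=0$ if there is none. The observations compatible with a given control form an open set, so $\Psi$ is measurable. It is also bounded by $L^2\rho$.

If $o$ is compatible with $v$, then it is compatible with every sufficiently close control, and hence with some $v_i$. Steps 2 and 3 therefore give $\|\E\Psi(o)-y(t;u)\|\le KJ^2M^{-\beta}$. By \eqref{prod}, the same bound holds with $\E\Psi(o)$ replaced by
\[
\int\Psi(o)\prod_\nu\tilde\psi^\nu(o_\nu)\dd o.
\]
Since $\Psi$ does not depend on $(t,u)$, the components of this integral lie in $\cS_N$ for $N\ge K_2J^3M$.

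For large $N$, choose the largest such $J$. Then $J\le K\log N$ and $M\ge N/(K(\log N)^3)$, which gives the claim. The remaining values of $N$ are covered by a constant approximation.
\end{proof}

\section{Optimality and a large-scale example}

\subsection{Lower bounds}

The following systems have $x_0=0$ and use only the first input $u_1$. They satisfy Assumption \ref{ass} with $\mathcal D=\R^d$ and $L=1$, except that $\cA$ is skew-symmetric in (c).

\begin{them}\label{thm3}
Let $1\le q\le\infty$. There is $c_0=c_0(T,R,q)>0$ such that the following holds for every $N\ge1$.
\begin{itemize}
\item[(a)] For $\dot x=u_1$, $y=|x|$, we have $\cE_{N,q}\ge c_0/N$.
\item[(b)] For $\dot x=-(32N^2/T)x+u_1$, $y=x$, we have $\cE_{N,q}\ge c_0N^{-(2-2/q)}$.
\item[(c)] For $\dot x=\mathrm i\omega x+u_1$ in $\mathbb C\cong\R^2$, $y=\operatorname{Re}x$, and $\omega=2\pi(N+1)/T$, we have $\cE_{N,q}\ge c_0$.
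\end{itemize}
\end{them}

\begin{proof}
All other inputs are set to zero.

(a) For $u_1\equiv a$ with $|a|\le RT^{-1/q}$, we have $y(T)=T|a|$, while $CS^N_{0,T}(\hat U)$ is a polynomial in $a$ of degree at most $N$. By Bernstein's theorem \cite{Bernstein}, the uniform distance on $[-1,1]$ from $|a|$ to such polynomials is at least a positive constant times $1/N$.

For (b) and (c), we translate a fixed pulse so that it ends at time $T-\tau$, where $\tau\in[0,T/2]$. By Chen's identity, $Q(\tau)=CS^N_{0,T}(\hat U)$ is then a polynomial in $\tau$ of degree at most $N$.

(b) Let $h=T/(32N^2)$ and $u_1=Rh^{-1/q}\mathbf 1_{[T-\tau-h,\,T-\tau]}$. Then $y(T)=He^{-\tau/h}$ with $H=(1-e^{-1})Rh^{1-1/q}$. Suppose that the error is at most $H/8$. Then $|Q|\le2H$ on $[0,T/2]$ and $Q(0)-Q(h)\ge H/3$. Markov's inequality \cite[Chapter 4]{DL} states that $\max|Q'|\le(4N^2/T)\max|Q|$ on this interval. It gives $Q(0)-Q(h)\le H/4$, a contradiction.

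(c) Let $u_1(s)=RT^{-1/q}\cos(\omega(T-\tau-s))$ on $[T/2-\tau,T-\tau]$ and $u_1=0$ elsewhere. Then
\[
y(T)=RT^{-1/q}\int_0^{T/2}\cos(\omega(r+\tau))\cos(\omega r)\dd r=H\cos(\omega\tau),\qquad H=RT^{1-1/q}/4.
\]
This function alternates between $H$ and $-H$ at $N+2$ points of $[0,T/2]$. An error below $H$ would force $Q$ to change sign $N+1$ times, which is impossible.
\end{proof}

Part (a) uses a compact set of controls, so the order in Corollary \ref{cor} is optimal even in the setting of \cite{RW}. By (b), the exponent in Theorem \ref{thm2} is optimal, and there is no convergence uniformly in $\cA$ for $q=1$. The system in (c) satisfies the one-sided Lipschitz condition of \cite[Theorem 3.4]{RW} with constant zero. Hence that condition cannot replace our hypothesis on $\cA$.

\subsection{A controlled reaction-diffusion equation}

The finite difference model of \cite[Section 5.2]{RW} reads
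\[
\dot x_j=(\cA x)_j+x_j-x_j^3+e^{\zeta_j}u_1+x_j^2u_2,\qquad y=\exp\Big(\frac1d\sum_{j=1}^dx_j\Big).
\]
Here $\zeta_j=j/(d+1)$, and $\cA$ is the discrete Dirichlet Laplacian, whose norm grows like $d^2$. Let $x_j(0)=g(\zeta_j)$, where $g\in C^2([0,1])$ and $g(0)=g(1)=0$. Then $|(\cA x_0)_j|\le\max|g''|$.

Put $\mu(t)=\max_j|x_j(t)|$. At a maximizing index we have $x_j(\cA x)_j\le0$. Hence, almost everywhere,
\[
\dot\mu\le\mu-\mu^3+e|u_1|+\mu^2|u_2|\le(1+u_2^2/4)\mu+e|u_1|.
\]
For $u\in\mathcal B_2$, the solution therefore stays in a cube whose side length is independent of $d$. On this cube, and in the variable $x/\sqrt d$, Assumption \ref{ass} holds with $L$ independent of $d$. Theorem \ref{thm2} gives
\[
\sup_{d\ge1}\cE_{N,2}\le K\frac{(\log N)^5}{N},\qquad N\ge2,
\]
with $K$ depending only on $T$, $R$ and $g$. Thus one truncation level serves all meshes. The particular profile $0.5\sin(\cdot)$ used in \cite{RW} does not vanish at the right boundary, so this uniform statement does not cover it. For that profile, Corollary \ref{cor} gives the order $1/N$ for each fixed $d$, after absorbing $\cA$ into $f_0$.

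\appendix
\section{Proofs of the stability estimates}

\subsection{Proof of Lemma \ref{eulerlem}}\label{app1}

Let $\ell_j=\int_{s_{j-1}}^{s_j}\|v(s)\|\dd s$. Then $\|\Delta_j\|\le\ell_j$ and $\sum_j\ell_j\le\rho$. The solution of \eqref{aux} with $\cA=0$ satisfies
\[
\|x(s_j)-x(s_{j-1})-F(x(s_{j-1}))\Delta_j\|\le L^2\ell_j^2.
\]
Hence $\|x(s_j)-x_j\|\le(1+L\ell_j)\|x(s_{j-1})-x_{j-1}\|+L^2\ell_j^2$, and so $\|\Gamma(v)-x_M\|\le L^2e^{L\rho}\sum_j\ell_j^2$.

Two points $s,s'$ lie in the same cell with probability $(1-|s-s'|)^{M-1}$. Using $2\|v(s)\|\|v(s')\|\le\|v(s)\|^2+\|v(s')\|^2$, we conclude that
\[
\E\sum_j\ell_j^2=\int_0^1\!\!\int_0^1\|v(s)\|\|v(s')\|(1-|s-s'|)^{M-1}\dd s\dd s'\le\frac{2\rho^2}{M}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{stab}}\label{app2}

We use de Simon's maximal regularity theorem \cite{deSimon}, see also \cite[Section 2]{Monniaux}. If $\cA$ generates a bounded analytic semigroup on a Hilbert space $\mathcal H$ and $1<a<\infty$, then
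\[
(\mathcal Mh)(t)=\cA\int_0^te^{(t-s)\cA}h(s)\dd s
\]
defines a bounded operator on $L^a([0,1];\mathcal H)$. For symmetric negative semidefinite matrices, its norm is bounded in terms of $a$ alone. Otherwise there would be a sequence of such matrices for which these norms tend to infinity. Their orthogonal direct sum is self-adjoint and nonpositive, and it would contradict the theorem. The spectral theorem also gives $\|e^{r\cA}\|\le1$ and $\|\cA e^{r\cA}\|\le1/r$ for $r>0$.

Let $x,\bar x$ solve \eqref{aux} for $v,\bar v$, and put $G(s)=F(x(s))$. Since $\dot x=\mathcal M(Gv)+Gv$, we have $\|\dot x\|_{L^q}\le K$. Thus $G$ is absolutely continuous with $\|G\|\le L$ and $\|\dot G\|_{L^q}\le K$.

The function $\tilde W(s)=W(1-s)$ has derivative $\bar v-v$ and vanishes at $s=1$. Integration by parts gives
\begin{align*}
I(t)&:=\int_0^te^{(t-s)\cA}G(s)\big(v(s)-\bar v(s)\big)\dd s\\
&=e^{t\cA}G(0)W(1)-G(t)\tilde W(t)+\int_0^te^{(t-s)\cA}\dot G(s)\tilde W(s)\dd s-\mathcal M(G\tilde W)(t).
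\end{align*}
Write $B=\|W(1)\|+\|W\|_{L^{q'}}$. H\"older's inequality and maximal regularity in $L^{q'}$ yield $\|I\|_{L^{q'}}\le KB$. At $t=1$, we use $\tilde W(1)=0$ and $\|\cA e^{r\cA}\|\le1/r$ to get
\[
\|I(1)\|\le KB+L\int_0^1\frac{\|W(r)\|}{r}\dd r.
\]
By variation of constants,
\[
\|x(t)-\bar x(t)\|\le\|I(t)\|+L\int_0^t\|\bar v(s)\|\|x(s)-\bar x(s)\|\dd s.
\]
Gronwall's lemma and H\"older's inequality now give
\[
\|x(1)-\bar x(1)\|\le\|I(1)\|+Le^{L\rho}\int_0^1\|I(s)\|\|\bar v(s)\|\dd s\le\|I(1)\|+KB.
\]
This proves the lemma.\qed

\end{document}
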